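# On the Exact Rate in the Almost Sure Invariance Principle for Cascaded Stochastic Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

Suppose the output of a linear adaptive algorithm is passed through $m-1$ further algorithms, such as running averages:

$$h^1_{k+1}=h^1_k+\frac1k(b_k-A_kh^1_k),\qquad h^j_{k+1}=h^j_k+\frac{c_j}{k}(h^{j-1}_k-h^j_k),\quad 2\le j\le m \tag{1}$$

We ask how closely the last stage can follow a Gaussian process. We assume that the data are i.i.d. with all moments finite, that the $c_j$ and the eigenvalues of the symmetric matrix $EA_1$ exceed $\frac12$, and that the noise is non-Gaussian with nonsingular covariance. Let $q\ge3$ be the order of its first nonzero cumulant beyond the variance. Then the supremum of the $\delta$ for which $|h^m_k-Y_k|\ll k^{-1/2-\delta}$ a.s., for some Gaussian process $Y$, is

$$\min\Big\{m-\frac12,\ m\,\frac{q-2}{q-1}\Big\} \tag{2}$$

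If $q\le2m$ and $r_k>0$ is nondecreasing, the error $O(r_kk^{-m})$ is attainable if and only if $\sum r_k^{-2(q-1)/(2m+1-q)}<\infty$. Lattice data and iterated partial sums are included. For example, the integrated simple random walk can be kept within $O(r_k)$ of a Gaussian process if and only if $\sum r_k^{-6}<\infty$.

**KEY WORDS:** Almost sure invariance principles; stochastic approximation; averaging; iterated partial sums; relative entropy.

## 1. INTRODUCTION

Among the descendants of the Robbins–Monro procedure [17], the linear algorithm

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k) \tag{1.1}$$

has a well-developed theory of Gaussian approximation. Its typical conclusion is that, for some Gaussian process $Y$ and some $\delta>0$,

$$|h_k-Y_k|\ll k^{-1/2-\delta}\quad\text{a.s.} \tag{1.2}$$

Heunis [10] treated mixing data. Walk [19], Kouritzin [15] and Berger [2] showed that an invariance principle for the partial sums of the data can be handed on to the algorithm. In [15] the exponent obtained is at most one eighth of that for the data. Zhang [21] proved Eq. (1.2) for nonlinear algorithms with martingale noise.

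Kouritzin observes that the data of an algorithm are often formed from parameter estimates. He therefore admits Gauss–Markov approximations for the data, and his Example 3 exhibits processes that both approximate one algorithm and are admissible for another. This suggests connecting algorithms in series, as in Eq. (1), where every stage has the form (1.1). *What happens to the exponent along the cascade?* Handing a bound from one stage to the next can at best preserve it, and even the Komlós–Major–Tusnády (KMT) coupling [13] supplies only exponents below $\frac12$.

We show, under the conditions listed in the abstract, that the best exponent increases at every stage and is given by Eq. (2). A single running average already raises it from $\frac12$ to $1$, $\frac43$ or $\frac32$, according as $q=3$, $q=4$ or $q\ge5$. For $q\le2m$ we characterize the attainable rates by a series test. For $q>2m$ we determine only the exponent. The lower bounds hold against all Gaussian processes, whatever their means and covariances. Our hypotheses on the data are stronger than those of [15], and Example 3 below shows that the rate for the partial sums does not by itself determine the answer.

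Averaged algorithms with more slowly decreasing gains have been studied recently. Xie *et al.* [20] approximate the average almost surely by an average of independent Gaussian vectors, and Li *et al.* [16] bound the Prokhorov distance to Brownian motion. Butyrin *et al.* [3] obtain sharp Berry–Esseen bounds at a fixed time. Konakov *et al.* [14] compare Robbins–Monro procedures with diffusions in total variation on a time grid. For integrated random walks the customary method is to sum a coupling of the walks, as in [6]; with the KMT bound this gives the error $k\log k$. Matching higher moments is known to improve the coupling of a single sum; see Cattaneo *et al.* [4]. We know of no published result giving the exponent (2) or the series test for $m\ge2$.

The proof borrows several ideas. Its dyadic scheme is that of [13], with Haar functions replaced by an analog of Alpert's multiwavelets [1]. Errors are cancelled by feedback, as in sigma-delta quantization [5]. We use Lindeberg replacement by laws with a Gaussian component, familiar from random matrix theory [18], and a stopped version of Föllmer's drift [8], whose use for Gaussian coupling appears in [7]. The series test is in the spirit of Kakutani's dichotomy [12].

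Section 2 gives the conditions and Section 3 the theorem. The two couplings on which it rests are built in Sections 4 and 5. Section 6 proves the lower bounds, and Section 7 has further examples.

## 2. NOTATION, CONDITIONS, AND EXAMPLE

Fix $d,m\ge1$, put $D=dm$, and let $h^j_k\in\mathbb R^d$ satisfy Eq. (1) with nonrandom initial values. We use the following notation.

- $|\cdot|$ is the Euclidean norm or the associated operator norm.
- $a\ll b$ means $|a|\le C|b|$, with $C$ independent of times, intervals and inputs. In almost sure statements $C$ may be random.
- $\gamma$ is the standard Gaussian law on the Euclidean or sequence space at hand, and $\|\cdot\|_p$ is the $L^p(\gamma)$ norm.
- $H_\mu$ are the Hermite polynomials: $e^{\theta^Tx-|\theta|^2/2}=\sum_\mu H_\mu(x)\theta^\mu/\mu!$.
- $\mathcal L(W)$ is the law of $W$, and $\operatorname{Ent}(W)$ is its relative entropy with respect to $\gamma$.

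Recall that relative entropy is at most the $\chi^2$ divergence, and that its finiteness implies absolute continuity. We enlarge the probability space by independent randomization whenever necessary.

**(C1).** The pairs $(A_k,b_k)$ are i.i.d. with moments of all orders, and $A_*=EA_1$ is symmetric.

**(C2).** The smallest eigenvalue $\lambda_{\min}$ of $A_*$ and the real numbers $c_2,\dots,c_m$ exceed $\frac12$.

Put $h_*=A_*^{-1}Eb_1$, $z_k=b_k-A_kh_*$ and $\bar A_k=A_k-A_*$.

**(C3).** The noise $z_1$ is not Gaussian, and $\Sigma=\operatorname{var}(z_1)$ is nonsingular.

Let $q$ be the least integer $\ge3$ for which some joint cumulant of $z_1$ of order $q$ is nonzero. It exists because Gaussian laws are determined by their moments.

Set $v^j_k=h^j_k-h_*$. The vector $x_k=(v^1_k,\dots,v^m_k)\in\mathbb R^D$ solves

$$x_{k+1}=x_k+\frac1k\big((R-\Lambda)x_k+Bu_k\big) \tag{2.1}$$

with the martingale difference input

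$$u_k=\zeta_k:=\Sigma^{-1/2}(z_k-\bar A_kv^1_k) \tag{2.2}$$

Here $\Lambda=\operatorname{diag}(A_*,c_2\mathrm{Id},\dots,c_m\mathrm{Id})$ and $B=(\Sigma^{1/2},0,\dots,0)^T$. The only nonzero blocks of $R$ are $c_j\mathrm{Id}$ in positions $(j,j-1)$. A superscript $j$ on a vector of $\mathbb R^D$ denotes its $j$th block.

Our approximating Gauss–Markov process $\{y_k\}$ is the solution of Eq. (2.1) with $y_1=0$ and i.i.d. standard Gaussian input.

For any input $u$, its *response* $X_t(u)$ is the solution started from zero. Given an integer interval $I=[k,k+\ell)$, let $\mathcal U_I$ be the Euclidean space of inputs supported in $I$, and define $\Gamma_Iu=X_{k+\ell}(u)$ on $\mathcal U_I$. We call the elements of $\ker\Gamma_I$ *confined to $I$*, since their responses vanish outside $I$. Let $\mathcal P_I$ be the orthogonal complement of $\ker\Gamma_I$ in $\mathcal U_I$, and $\Pi_I$ the orthogonal projection onto $\mathcal P_I$. An input confined to a subinterval of $I$ is confined to $I$. Hence, if $I$ is split into intervals $I'$ and $I''$,

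$$\mathcal P_I\subset\mathcal P_{I'}\oplus\mathcal P_{I''} \tag{2.3}$$

**Example 1.** In linear regression, take $A_k=\varphi_k\varphi_k^T$ and $b_k=\varphi_k(\varphi_k^Th_*+\vartheta_k)$, with independent standard Gaussian regressors $\varphi_k$ and errors $\vartheta_k$. Then $z_k=\vartheta_k\varphi_k$ is symmetric and its coordinates have fourth cumulant $6$, so $q=4$. With $c_2=1$ the second stage is the running average $h^2_{k+1}=k^{-1}\sum_{t\le k}h^1_t$. By Theorem 1, it admits an almost sure Gaussian approximation with error $O(k^{-11/6}(\log k)^s)$ exactly when $s>\frac16$.

## 3. AN ALMOST SURE INVARIANCE PRINCIPLE FOR $\{h^m_k,\ k=1,2,3,\dots\}$

**Theorem 1.** Assume Conditions (C1)–(C3), and put $\alpha=(2m+1-q)/2$.

Suppose first that $q\le2m$, and let $\{r_k\}$ be positive and nondecreasing.

(i) If $\sum_kr_k^{-(q-1)/\alpha}<\infty$, then $y$ can be coupled with the data so that

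$$k^m|h^m_k-h_*-y^m_k|=o(r_k)\quad\text{a.s.}$$

(ii) If this series diverges, then for every Gaussian process $\{Y_k\}$ and every coupling of it with the data,

$$\limsup_{k\to\infty}\,k^m|h^m_k-Y_k|/r_k=\infty\quad\text{a.s.}$$

Suppose next that $q>2m$.

(iii) For each $s>0$, $y$ can be coupled with the data so that $k^m|h^m_k-h_*-y^m_k|\ll k^s$ a.s.

(iv) No Gaussian process satisfies $k^m|h^m_k-Y_k|\to0$ a.s.

**Remark 1.** Equation (2) follows, since $m-\frac12-\alpha/(q-1)=m(q-2)/(q-1)$.

**Remark 2.** The test reflects the following balance. A normalized sum over a window of length $\ell$ differs from a Gaussian variable by about $\ell^{1-q/2}$. Correcting this by a confined input near time $k$ moves $h^m_k$ by $\ell^\alpha k^{-m}$. Leaving it uncorrected on $k/\ell$ windows costs entropy $k\ell^{1-q}$. A finite total entropy does not affect the almost sure rate.

**Remark 3.** The bounds take effect at a random time. They therefore do not conflict with fixed-time lower bounds of order $k^{-1/2}$ in the central limit theorem.

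### 3.1. Proof of Theorem 1

Parts (ii) and (iv) are proved in Section 6. Throughout the sequel $n=2^\nu$, and $[n,2n)$ is called the $\nu$th *epoch*.

*Proof of (i) and (iii).* Choose powers of two $\ell_\nu$ with

$$\ell_\nu\le n^{2/3},\qquad\sum_\nu2^\nu\ell_\nu^{1-q}<\infty \tag{3.1}$$

Since $q\ge3$, the choice $\ell_\nu\asymp n^{2/3}$ is possible. In case (i) we can also require $\ell_\nu^\alpha=o(r_n)$. Indeed, $\sum_\nu2^\nu(r_n^{1/\alpha})^{1-q}$ converges by condensation. It still converges if $r_n^{1/\alpha}$ is divided by a factor tending slowly enough to infinity and then capped at $n^{2/3}$.

By Eq. (3.1), $\ell_\nu\ge n^{1/(q-1)}$ eventually. Fix $0<\varepsilon<1/(q-1)$, and in case (i) require $(m+1)\varepsilon<\alpha/(q-1)$. Let $k_0=2^{\nu_0}$ be large.

Proposition 1 below replaces $\{\zeta_k,k\ge k_0\}$ by an input $\xi$. Apply to $\xi$ the Markov kernel of Proposition 2, obtaining $\xi'$. By Proposition 1(a), the almost sure conclusion of Proposition 2 remains valid, and $\mathcal L(x_{k_0},\xi')$ is absolutely continuous with respect to $\mathcal L(x_{k_0})\otimes\gamma$.

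Let $x'$ solve Eq. (2.1) with $x'_{k_0}=x_{k_0}$ and input $\xi'$. The two propositions give

$$k^m|(x'_k)^m-v^m_k|\ll n^{(m+1)\varepsilon}+\ell_\nu^\alpha\qquad(n\le k<2n)\quad\text{a.s.}$$

By Lemma 3, a copy of $y$ coincides with $x'$ eventually. In case (i) the right-hand side is $o(r_k)$. In case (iii), $\alpha\le0$ and $\varepsilon$ is arbitrarily small. □

### 3.2. Technical Bounds Required for Theorem 1

**Lemma 1.** There are $\ell_0,\varepsilon_0>0$ such that the following hold for $I=[k,k+\ell)$ with $\ell_0\le\ell\le\varepsilon_0k$.

(a) $|X^j_t(u)|\ll\ell^{j-1/2}k^{-j}|u|$ for $u\in\mathcal U_I$, $1\le j\le m$ and $k\le t\le k+\ell$.

(b) $\dim\mathcal P_I=D$, and $|u_t|\ll\ell^{-1/2}|u|$ for $u\in\mathcal P_I$.

(c) If $I'$ immediately follows $I$ and has length $\ell$ or $2\ell$, there is a linear map $T:\mathcal P_I\to\mathcal P_{I'}$ with $|T|\ll1$ such that every $u-Tu$ is confined to $I\cup I'$.

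(d) If $\ell=\lfloor\varepsilon_0k\rfloor$, then $\Gamma_I\Gamma_I^T\ge(Ck)^{-1}\mathrm{Id}$.

*Proof.* Let $\Delta$ be block diagonal with blocks $\ell^{j-1/2}k^{-j}\mathrm{Id}$. Then $\tilde X=\Delta^{-1}X$ satisfies

$$\tilde X_{t+1}=\tilde X_t+\frac kt\Big[\frac1\ell\Big(R-\frac\ell k\Lambda\Big)\tilde X_t+\ell^{-1/2}Bu_t\Big]$$

For $k\le s\le t\le k+3\ell$, its transition matrix from $s$ to $t$ is $e^{(t-s)R/\ell}+O(1/\ell+\ell/k)$. Thus, for inputs vanishing before time $k$,

$$\tilde X_t(u)=\ell^{-1/2}\sum_{k\le s<t}\big[e^{(t-s)R/\ell}B+O(1/\ell+\ell/k)\big]u_s \tag{3.2}$$

Cauchy–Schwarz gives (a). Moreover,

$$(\Delta^{-1}\Gamma_I)(\Delta^{-1}\Gamma_I)^T=\int_0^1e^{sR}BB^Te^{sR^T}ds+O(1/\ell+\ell/k)$$

The integral is positive definite because the columns of $B,RB,\dots,R^{m-1}B$ span $\mathbb R^D$. For suitable $\ell_0,\varepsilon_0$ the left-hand side is therefore uniformly positive definite. This proves (d) and the dimension count.

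Each $u\in\mathcal P_I$ now equals $(\Delta^{-1}\Gamma_I)^T\theta$ with $|\theta|\ll|u|$, so Eq. (3.2) gives (b). The same argument shows that $\Delta^{-1}\Gamma_{I'}$, restricted to $\mathcal P_{I'}$, has a uniformly bounded inverse. For (c), apply that inverse to $\tilde X_{k+\ell+|I'|}(u)$. □

**Lemma 2.** For each integer $p\ge0$, $E|v^1_k|^{2p}\ll k^{-p}$.

*Proof.* Denote this moment by $M_{p,k}$. For $p\ge1$, Taylor's formula and the independence of $(A_k,z_k)$ from $v^1_k$ give

$$M_{p,k+1}\le\Big(1-\frac{2p\lambda_{\min}}k+\frac C{k^2}\Big)M_{p,k}+\frac C{k^2}M_{p-1,k}+\frac C{k^{2p}}$$

By induction on $p$, the last two terms are $O(k^{-p-1})$. Since $2p\lambda_{\min}>p$, induction on $k$ finishes the proof. □

**Lemma 3.** Let $\{x'_k,k\ge k_0\}$ solve Eq. (2.1) with input $\xi'$. If $\mathcal L(x'_{k_0},\xi')$ is absolutely continuous with respect to $\mathcal L(x'_{k_0})\otimes\gamma$, then $y$ can be coupled with $x'$ so that a.s. $y_k=x'_k$ for all large $k$.

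*Proof.* Rescaling the blocks makes $R$ as small as we please. By (C2), in a suitable norm the matrix $\mathrm{Id}+(R-\Lambda)/k$ has norm at most $1-\lambda/k+O(k^{-2})$, with $\lambda>\frac12$. Solutions with zero input are therefore $o(k^{-1/2})$.

Start the system with Gaussian input from two different points at any fixed time. At time $k+\lfloor\varepsilon_0k\rfloor$ the two Gaussian laws have means differing by $o(k^{-1/2})$. Their common covariance is at least $(Ck)^{-1}\mathrm{Id}$ by Lemma 1(d). Their total variation distance thus tends to zero.

Consequently the probability of a tail event depends on neither the starting point nor the starting time. By Lévy's zero-one law it is $0$ or $1$. Absolute continuity now shows that the laws of $x'$ and $y$ agree on the tail $\sigma$-field. Goldstein's theorem [9] states that two random sequences in a Polish space with this property can be coupled to coincide eventually, almost surely. □

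## 4. APPROXIMATION BY A SMOOTH INPUT

For $\nu\ge\nu_0$, divide the $\nu$th epoch into *cells* of length $L=2^{\lfloor\varepsilon\nu\rfloor}$. List all cells in order as $I_1,I_2,\dots$ In statements about a cell, $n$ and $L$ refer to its epoch. Constants may depend on $\varepsilon$, and $\nu_0$ is increased when necessary.

Identify each $\mathcal P_{I_i}$ isometrically with $\mathbb R^D$, write $\Pi_i=\Pi_{I_i}$, and let $T_i:\mathcal P_{I_i}\to\mathcal P_{I_{i+1}}$ be the map of Lemma 1(c). By Lemma 1(b), there are $D\times d$ matrices $P_t$ with

$$\Pi_iu=\sum_{t\in I_i}P_tu_t,\qquad\sum_{t\in I_i}P_tP_t^T=\mathrm{Id},\qquad|P_t|\ll L^{-1/2} \tag{4.1}$$

For $w\in\mathbb R^d$ with $|w|\le\rho_i:=n^{-1/2}L^{1/4}$, define

$$V_i(w)=\sum_{t\in I_i}P_t\Sigma^{-1/2}(z_t-\bar A_tw)$$

Lemma 4 below provides a smooth substitute $f_{i,w}\gamma$ for the law of $V_i(w)$. Let $\mathbb Q$ be the law of an input on $[k_0,\infty)$ whose restrictions to the cells are independent, the $i$th having density $u\mapsto f_{i,0}(\Pi_iu)$ with respect to $\gamma$.

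**Proposition 1.** There is an input $\xi$ on $[k_0,\infty)$, coupled with the data, such that:

(a) $\mathcal L(x_{k_0},\xi)$ is absolutely continuous with respect to $\mathcal L(x_{k_0})\otimes\mathbb Q$;

(b) $k^m|X^m_k(\xi-\zeta1_{[k_0,\infty)})|\ll k^{(m+1)\varepsilon}$ a.s.

*Proof.* We add Gaussian noise in each cell and cancel its effect in the next. Let $N_1,N_2,\dots$ be independent with law $\gamma$ on $\mathbb R^D$, and independent of the data. Put $O_0=x_{k_0}$ and $e_0=0$, and omit terms containing $T_0$.

Given $O_0,\dots,O_{i-1}$, run Eq. (2.1) from $O_0$ with the inputs $O_j\in\mathcal P_{I_j}$ up to the start of $I_i$. Let $w_i$ be the point of the ball $\{|w|\le\rho_i\}$ nearest to the first block of the resulting state. Define

$$\eta_i=\Pi_i\zeta-V_i(w_i),\qquad e_i=N_i-\eta_i$$

$$O_i=\Pi_i\zeta+e_i-T_{i-1}e_{i-1}=V_i(w_i)+N_i-T_{i-1}e_{i-1} \tag{4.2}$$

*Step 1: the $\eta_i$ are summable.* Since $\eta_i=-\sum_{t\in I_i}P_t\Sigma^{-1/2}\bar A_t(v^1_t-w_i)$ is a sum of martingale differences,

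$$E|\eta_i|^2\ll\max_{t\in I_i}E|v^1_t-w_i|^2$$

In particular $E|e_i|^2\ll1$.

Let $k$ be the start of $I_i$. Before time $k$, the input $O$ differs from $\zeta$ by $e_{i-1}$ and by inputs confined to earlier intervals. Lemma 1(a) therefore gives

$$|w_i-v^1_k|\ll L^{1/2}n^{-1}|e_{i-1}|+|v^1_k|1_{\{|v^1_k|>\rho_i\}}$$

The last term has second moment $O(n^{-2})$, by Lemma 2 with $p$ large. Also, $v^1_t-v^1_k=\sum_{k\le s<t}s^{-1}(\Sigma^{1/2}\zeta_s-A_*v^1_s)$ has second moment $O(L/n^2)$ for $t\in I_i$. Hence $E|\eta_i|\ll L^{1/2}/n$. An epoch has $n/L$ cells, so

$$\sum_i\big(E|\eta_i|+\rho_i^2\big)\ll\sum_\nu L^{-1/2}<\infty \tag{4.3}$$

*Step 2: replacement of one cell.* For $i\ge0$, let $\mathbb P_i$ be the law of the sequence $O$ obtained by using Eq. (4.2) through cell $i$ and afterwards setting

$$e_j=N_j,\qquad O_j=\tilde V_j+N_j-T_{j-1}e_{j-1}\qquad(j>i)$$

Here $w_j$ is the same function of $O_0,\dots,O_{j-1}$ as before, and $\tilde V_j$ is drawn afresh from $f_{j,w_j}\gamma$. By Lemma 4(a), we may write $\tilde V_j=(F_j+G_j)/\sqrt2$, where the $G_j$ are independent standard Gaussian vectors and only the law of $F_j$ depends on $w_j$.

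To compare $\mathbb P_i$ with $\mathbb P_{i-1}$, condition on their common history through cell $i-1$. In both models, $\{O_j,j\ge i\}$ is generated by the same Markov kernel from the pair

$$\big(O_i+T_{i-1}e_{i-1},\ G_{i+1}/\sqrt2-T_ie_i\big)$$

Indeed, the first entry determines $O_i$ and $w_{i+1}$. Adding $F_{i+1}/\sqrt2+N_{i+1}$ to the second gives $O_{i+1}$, and the later rules are identical. In the two models this pair is, respectively,

$$(V_i(w_i),T_i\eta_i)+Z\quad\text{and}\quad(\tilde V_i,0)+Z,\qquad Z=(N_i,\ G_{i+1}/\sqrt2-T_iN_i)$$

The Gaussian vector $Z$ is independent of the history and of the other summand. Since $|T_i|\ll1$, its covariance is at least $\sigma^2\mathrm{Id}$ for a fixed $\sigma>0$. Removing $T_i\eta_i$ thus costs $O(E|\eta_i|)$ in total variation, after averaging over the history. Lemma 4(d) then gives

$$\|\mathbb P_i-\mathbb P_{i-1}\|_{TV}\ll E|\eta_i|+n^{-2}$$

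These bounds are summable. As $\mathbb P_i$ agrees with $\mathcal L(O)$ through coordinate $i$, it converges to $\mathcal L(O)$ in total variation.

*Step 3: absolute continuity.* Define $\mathbb P_*$ like $\mathbb P_0$, but with every $w_j=0$. Fix $i$, and adjoin $\{N_j,j>i\}$ to both $\mathbb P_i$ and $\mathbb P_*$. Given $O_0$, the vector $(O_1,\dots,O_{i+1},N_{i+1})$ has a Lebesgue density under $\mathbb P_i$ and a positive one under $\mathbb P_*$.

For $j>i+1$, the conditional relative entropy of $(O_j,N_j)$ is that of $f_{j,w_j}\gamma$ with respect to $f_{j,0}\gamma$. This is $O(\rho_j^2)$ by Lemma 4(a, b). By the chain rule and Eq. (4.3), $\mathbb P_i$ is absolutely continuous with respect to $\mathbb P_*$. By Step 2, so is $\mathcal L(O)$.

*Step 4: construction of $\xi$.* The law $\mathbb P_*$ is the image of $\mathcal L(x_{k_0})\otimes\mathbb Q\otimes\gamma$ under the map $(O_0,\xi,\tilde N)\mapsto O$ given by

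$$O_j=\Pi_j\xi+\tilde N_j-T_{j-1}\tilde N_{j-1} \tag{4.4}$$

Given our actual sequence $O$, draw $(\xi,\tilde N)$ from the corresponding conditional law. Then Eq. (4.4) holds a.s., and $\mathcal L(O_0,\xi,\tilde N)$ is absolutely continuous with respect to that product. This proves (a).

By Eqs. (4.2) and (4.4), on $[k_0,\infty)$,

$$\xi-\zeta=\sum_j\big[(\xi-\zeta)1_{I_j}-\Pi_j(\xi-\zeta)\big]+\sum_j\big[(e_j-\tilde N_j)-T_j(e_j-\tilde N_j)\big]$$

Every bracket is confined to one cell or to two adjacent cells. Its norm is a.s. $O(L)$. For $\zeta$ and $N$ this follows from their moment bounds and Borel–Cantelli, and for $\eta$ from Eq. (4.3). For $\xi$ and $\tilde N$ it holds under the product law, since $f_{j,0}\le\frac32$, and hence by absolute continuity. At most three brackets have a nonzero response at any time. Lemma 1(a) now gives (b). □

**Lemma 4.** There are probability densities $f_{i,w}$ with respect to $\gamma$ on $\mathbb R^D$, measurable in $w$, such that, uniformly for $|w|\le\rho_i$:

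(a) $\frac12\le f_{i,w}\le\frac32$, and $f_{i,w}\gamma=\mathcal L((F+G)/\sqrt2)$ for some $F$ and an independent $G$ of law $\gamma$;

(b) $\|f_{i,w}-f_{i,0}\|_2\ll|w|$;

(c) $f_{i,0}-1$ is orthogonal to all polynomials of degree less than $q$, and $\|f_{i,0}-1\|_p\ll L^{1-q/2}$ for each fixed $p<\infty$;

(d) for fixed $\sigma>0$, the convolutions of $\mathcal L(V_i(w))$ and of $f_{i,w}\gamma$ with $N(0,\sigma^2\mathrm{Id})$ are at total variation distance $O(n^{-2})$.

*Proof.* We truncate an expansion of Edgeworth type. Fix an integer $K\ge\max\{q,6(D+2)/\varepsilon\}$, and note that $|w|\le L^{-1/2}$. On a fixed neighborhood of zero, the function

$$\psi_w(s)=\tfrac12|s|^2+\log E\exp\big(\mathrm is^T\Sigma^{-1/2}(z_1-\bar A_1w)\big)$$

has uniformly bounded derivatives of each order. At zero its value and gradient vanish, and its Hessian is $O(|w|)$. For $|\theta|\le\log n$, Eq. (4.1) gives

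$$\chi(\theta):=e^{|\theta|^2/2}Ee^{\mathrm i\theta^TV_i(w)}=e^{\Psi(\theta)},\qquad\Psi(\theta)=\sum_{t\in I_i}\psi_w(P_t^T\theta)$$

On this ball, the derivatives of $\Psi$ of order $j\le2$ are $O(L^{-1/2}\log^3n)$, and those of order $j\ge3$ are $O(L^{1-j/2})$. The derivatives of order $j\le K+1$ of $\Psi$, and hence of $\chi$, are therefore $O(L^{-j/6})$. Writing $a_\mu(w)=EH_\mu(V_i(w))$, we obtain

$$|a_\mu(w)|\ll L^{-|\mu|/6},\qquad\Big|\chi(\theta)-\sum_{|\mu|\le K}a_\mu(w)\frac{(\mathrm i\theta)^\mu}{\mu!}\Big|\ll L^{-K/6}|\theta|^{K+1} \tag{4.5}$$

For $1\le|\mu|\le K$, the coefficient $a_\mu$ is a fixed polynomial without constant term in the derivatives of $\Psi$ at zero of order at most $|\mu|$. These derivatives are uniformly bounded and Lipschitz in $w$. When $w=0$, they vanish below order $q$ and are otherwise $O(L^{1-q/2})$. The $a_\mu$ inherit these properties.

Put

$$\pi_w=\sum_{1\le|\mu|\le K}2^{|\mu|/2}a_\mu(w)H_\mu/\mu!$$

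Let $\phi_w$ be $1_{\{|x|\le\log n\}}$ times a polynomial of degree at most $K$, chosen so that $\phi_w-\pi_w$ is orthogonal to all such polynomials. Truncation changes the Gram matrix of the $H_\mu$ by less than any power of $1/n$. Thus $\phi_w$ exists, depends linearly on $\pi_w$ with bounded coefficients, and $\|\phi_w-\pi_w\|_1$ is smaller than any power of $1/n$. Also $\int\phi_w\,d\gamma=0$, and $\sup|\phi_w|\ll L^{-1/6}\log^Kn$, which tends to zero.

Take $F$ with law $(1+\phi_w)\gamma$. Then $f_{i,w}=1+U\phi_w$, where the Mehler operator $U$ contracts every $L^p(\gamma)$ and satisfies $UH_\mu=2^{-|\mu|/2}H_\mu$. This proves (a)–(c).

By Eq. (4.5), the characteristic functions of $V_i(w)$ and $f_{i,w}\gamma$ differ by $O(L^{-K/6})=O(n^{-D-2})$ on $|\theta|\le\log n$. Fourier inversion shows that the two convolved Lebesgue densities differ by $O(n^{-D-2})$ everywhere. Integrate this bound over the ball of radius $n$. Outside the ball both laws have mass $O(n^{-2})$ by Chebyshev's inequality, and (d) follows. □

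## 5. REDUCTION TO FINITE ENTROPY

**Proposition 2.** Let the powers of two $\ell_\nu\ge L$ satisfy Eq. (3.1). There is a Markov kernel $\xi\mapsto\xi'$ such that, if $\xi$ has law $\mathbb Q$, then $\operatorname{Ent}(\xi')<\infty$ and

$$k^m|X^m_k(\xi'-\xi)|\ll\ell_\nu^\alpha+n^\varepsilon\qquad(n\le k<2n)\quad\text{a.s.}$$

*Proof.* Put $p=2+4q/\varepsilon$. Divide the $\nu$th epoch into intervals $J$ of length $\ell_\nu$, and bisect these repeatedly down to the cells. For a bisected interval $I=I'\cup I''$, use Eq. (2.3) to write the orthogonal decomposition

$$\mathcal P_{I'}\oplus\mathcal P_{I''}=\mathcal P_I\oplus\mathcal W_I$$

Elements of $\mathcal W_I$ are confined to $I$. Let $S_I$ and $W_I$ be the projections of $\xi$ on $\mathcal P_I$ and $\mathcal W_I$.

Let $\ell=|I|$, and let $f(s,w)$ be the density of $(S_I,W_I)$ with respect to $\gamma$. Lemma 1(b) and Lemma 5 below give

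$$\|f-1\|_p\ll\ell^{1-q/2},\qquad\operatorname{Ent}(S_J)\ll\ell_\nu^{2-q} \tag{5.1}$$

Write $\bar f(s)=\int f(s,w)\gamma(dw)$ and

$$\beta_\ell=\ell^{1-q/2}(\ell_\nu/\ell)^{\varepsilon/4}\le L^{-1/2}n^{\varepsilon/4}\le1$$

If $\bar f(S_I)\ge\frac12$, apply Lemma 6 to the conditional law of $W_I$ given $S_I$. This produces $W_I'$ with $|W_I'-W_I|\le\beta_\ell$. Otherwise, call $I$ *bad* and draw $W_I'$ from $\gamma$. Use independent randomization for different $I$, and set

$$\xi'=\xi+\sum_I(W_I'-W_I)$$

An interval is bad with probability at most $2^p\|f-1\|_p^p\ll L^{-p/2}\ll n^{-2}$. An epoch has at most $n$ intervals, so a.s. only finitely many are bad. All modifications are confined, and a given time lies in only one interval of each length. Hence, for large $k$, Lemma 1(a) yields

$$k^m|X^m_k(\xi'-\xi)|\ll\sum_\ell\ell^{m-1/2}\beta_\ell=\sum_\ell\ell^\alpha(\ell_\nu/\ell)^{\varepsilon/4}$$

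where $\ell$ runs over the powers of two in $(L,\ell_\nu]$. Either $\alpha\ge\frac12$, and the sum is $O(\ell_\nu^\alpha)$, or $\alpha\le0$, and it is $O(n^\varepsilon)$.

For the entropy, observe that

$$\int_{\{\bar f\ge1/2\}}\Big\|\frac{f(s,\cdot)}{\bar f(s)}-1\Big\|_p^p\,\bar f(s)\,\gamma(ds)\le2^{p-1}\|f-\bar f\|_p^p\ll\ell^{p(1-q/2)}$$

Lemma 6 therefore bounds the mean entropy of the conditional law:

$$E\operatorname{Ent}(W_I'\mid S_I)\ll\beta_\ell^{2-p}\ell^{p(1-q/2)}=\ell^{2-q}(\ell/\ell_\nu)^q \tag{5.2}$$

The space $\mathcal U_J$ is the orthogonal sum of $\mathcal P_J$, the $\mathcal W_I$ with $I\subset J$, and the spaces of inputs confined to its cells. The components of $\xi$ in the last spaces are standard Gaussian and independent of everything else.

Reveal the other components in order: first $S_J$, then the $W_I$ by decreasing length. Just before $W_I$ is revealed, the known coordinates are equivalent to $\{S_{I^*}\}$, where $I^*$ runs through a partition of $J$ having $I$ as a member. The restrictions of $\xi$ to these intervals are independent. Thus, given all preceding original and modified coordinates, $W_I'$ has law $\mathcal L(W_I'\mid S_I)$.

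By convexity, forgetting the original coordinates cannot increase the mean conditional relative entropy. The chain rule, independence over $J$, and Eqs. (5.1) and (5.2) give

$$\operatorname{Ent}(\xi')\ll\sum_\nu\Big[\frac n{\ell_\nu}\ell_\nu^{2-q}+\sum_\ell\frac n\ell\,\ell^{2-q}\Big(\frac\ell{\ell_\nu}\Big)^q\Big]\ll\sum_\nu2^\nu\ell_\nu^{1-q}<\infty\qquad\square$$

**Lemma 5.** Fix $p\ge2$ and $C_0>0$. Let $I$ consist of $M$ cells of one sufficiently late epoch, and put $\ell=ML$. Let $\mathcal S\subset\mathcal U_I$ be a subspace on which $|u_t|\le C_0\ell^{-1/2}|u|$ for all $t$. Under $\mathbb Q$, the projection of $\xi$ on $\mathcal S$ has a bounded density $f$ with respect to $\gamma$, and $\|f-1\|_p\ll\ell^{1-q/2}$.

*Proof.* Let $g$ be standard Gaussian in $\mathcal U_I$, with projection $g_{\mathcal S}$. For a set $\mathcal A$ of cells of $I$, put $\Phi_{\mathcal A}=\prod_{i\in\mathcal A}(f_{i,0}(\Pi_ig)-1)$. Then

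$$f(g_{\mathcal S})=E\Big[\prod_if_{i,0}(\Pi_ig)\,\Big|\,g_{\mathcal S}\Big]=1+\sum_{\mathcal A\ne\emptyset}E[\Phi_{\mathcal A}\mid g_{\mathcal S}]$$

Suppose $\mathcal A$ has $s$ elements. By Lemma 4(c), the Hermite expansion of $\Phi_{\mathcal A}$ has no terms below degree $qs$, and $\|\Phi_{\mathcal A}\|_p\le\kappa^s$ with $\kappa=CL^{1-q/2}$. The cross-covariance of $g_{\mathcal S}$ and $(\Pi_ig)_{i\in\mathcal A}$ has norm at most $\tau=C_0(s/M)^{1/2}$.

We use two standard facts [11, Chaps. 4 and 5]. Conditional expectation between standard Gaussian vectors with cross-covariance of norm at most $\tau$ maps the $j$th chaos to the $j$th chaos, with $L^2$ norm at most $\tau^j$. Nelson's inequality states that $\|\sum F_j\|_p^2\le\sum(p-1)^j\|F_j\|_2^2$ when $F_j$ is in the $j$th chaos. If $(p-1)\tau^2\le1$, they give

$$\|E[\Phi_{\mathcal A}\mid g_{\mathcal S}]\|_p\le\big((p-1)\tau^2\big)^{qs/2}\kappa^s$$

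If $(p-1)\tau^2>1$, the same bound follows from Jensen's inequality. Since $\binom Ms\le(eM/s)^s$,

$$\|f-1\|_p\le\sum_{s=1}^M\big(C_1\kappa\,(s/M)^{q/2-1}\big)^s\le M^{1-q/2}\sum_{s\ge1}s^{q/2-1}(C_1\kappa)^s$$

Once $C_1\kappa\le\frac12$, this is $O(\kappa M^{1-q/2})$. □

**Lemma 6.** Let $p>2$ and $0<\beta\le1$, and let $W$ have a bounded density $f$ with respect to $\gamma$ on $\mathbb R^D$. There is a coupling with a vector $W'$ such that

$$|W'-W|\le\beta,\qquad\operatorname{Ent}(W')\le C_p\beta^{2-p}\|f-1\|_p^p$$

The coupling depends measurably on any parameter in $f$.

*Proof.* Let $\omega$ be the coordinate process under Wiener measure $\mathbb W$ on $[0,1]$, and take expectations under $\mathbb W$. Write

$$M_t=E[f(\omega_1)\mid\omega_s,\ s\le t]=1+\int_0^t\mu_s^T\,d\omega_s$$

$$\tau=1\wedge\inf\{t:M_t\le\tfrac12\ \text{or}\ \langle M\rangle_t\ge\beta^2/4\}$$

Our coupling is the law, under $M_1\mathbb W$, of

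$$W=\omega_1,\qquad W'=\omega_1-\int_0^\tau\frac{\mu_s}{M_s}\,ds$$

This construction is measurable in $f$. The vector $W$ has law $f\gamma$, and $|W'-W|\le2\langle M\rangle_\tau^{1/2}\le\beta$.

Under $M_\tau\mathbb W$, Girsanov's theorem shows that $W'$ has law $\gamma$. Relative entropy decreases under measurable maps, so

$$\operatorname{Ent}(W')\le E\frac{(M_1-M_\tau)^2}{M_\tau}\le2E\big[\langle M\rangle_1;\ \tau<1\big]$$

With $\kappa=\|f-1\|_p$, the inequalities of Burkholder and Doob give $E\langle M\rangle_1^{p/2}\ll\kappa^p$ and $\mathbb W(\tau<1)\ll(\kappa/\beta)^p$. Hölder's inequality bounds the last expectation by $C_p\kappa^2(\kappa/\beta)^{p-2}$. □

## 6. LOWER BOUNDS FOR ARBITRARY GAUSSIAN PROCESSES

Subtracting $h_*$ from $Y$, we compare $Y$ with $v^m$. Let $\nabla$ be the forward difference. Solving Eq. (1) backwards along the cascade gives

$$\zeta=\mathcal Dv^m,\qquad\mathcal D=\Sigma^{-1/2}(A_*+k\nabla)\prod_{j=2}^m(1+c_j^{-1}k\nabla) \tag{6.1}$$

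*Proof of Theorem 1(iv).* If $k^m|v^m_k-Y_k|\to0$ a.s., then $\zeta_k-(\mathcal DY)_k\to0$ a.s. By Lemma 2, $\zeta_k-\Sigma^{-1/2}z_k\to0$ in probability. Thus $\mathcal L(z_1)$ is a weak limit of Gaussian laws and is itself Gaussian, contrary to (C3). □

*Proof of Theorem 1(ii).* It suffices to show, for each constant $K$, that

$$\mathcal E=\{k^m|v^m_k-Y_k|\le Kr_k\text{ for all }k\}$$

has probability zero. We construct a statistic that recovers the $q$th cumulant of the noise from $Y$ on $\mathcal E$.

By condensation, $\sum_\nu2^\nu r_{2n}^{-(q-1)/\alpha}=\infty$. We can therefore choose powers of two $\ell_\nu\to\infty$ with

$$r_{2n}=o(\ell_\nu^\alpha),\qquad\sum_\nu2^\nu\ell_\nu^{1-q}=\infty$$

Discard finitely many initial epochs and all epochs with $\ell_\nu^{q-3/2}>n$; their contribution to the series is finite. In the remaining epochs, $\ell_\nu\le n^{2/3}$ and $n^{-1/2}=o(\ell_\nu^{1-q/2})$. Divide them into intervals of length $\ell_\nu$, listed in order as $J_1,J_2,\dots$

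Fix a smooth, nonnegative, nonzero function $\varphi$ supported in $[\frac14,\frac34]$. On $J_i=[k,k+\ell)$, let $\psi_t$ be a positive multiple of $\varphi((t-k)/\ell)$ with $\sum_{t\in J_i}\psi_t^2=1$. Then

$$s_i:=\sum_{t\in J_i}\psi_t^q\asymp\ell^{1-q/2},\qquad\sigma_N:=\sum_{i\le N}s_i^2\to\infty$$

By polarization, there is a unit vector $\theta$ for which $\theta^T\Sigma^{-1/2}z_1$ has $q$th cumulant $\kappa\ne0$. For a sequence $w$ in $\mathbb R^d$, define

$$\mathcal T_i(w)=\sum_{t\in J_i}\psi_t\theta^T(\mathcal Dw)_t,\qquad Z_i=\sum_{t\in J_i}\psi_t\theta^T\Sigma^{-1/2}z_t$$

The $Z_i$ are independent, and their moments of each order are bounded.

The $j$th differences of $\psi$ are $O(\ell^{-j-1/2})$, and $\psi$ vanishes near the ends of $J_i$. Summing by parts $m$ times gives

$$|\mathcal T_i(w)|\ll n^m\ell^{1/2-m}\max_{t\in J_i}|w_t|$$

Hence, uniformly on $\mathcal E$, $|\mathcal T_i(Y-v^m)|\ll\ell^{1/2-m}r_{2n}=o(s_i)$. By Eqs. (2.2) and (6.1), Burkholder's inequality and Lemma 2, every $L^p$ norm of $\mathcal T_i(v^m)-Z_i$ is $O(n^{-1/2})=o(s_i)$. Therefore

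$$\big(E[|\mathcal T_i(Y)-Z_i|^p;\mathcal E]\big)^{1/p}=o(s_i)\qquad\text{for each }1\le p<\infty \tag{6.2}$$

Take three independent copies $(Y^{(l)},Z^{(l)},\mathcal E^{(l)})$ of the whole construction. Let $a=(a_1,a_2,a_3)$ lie on the circle $\sum a_l=\sum a_l^2=1$, and put

$$Y^a=\sum_la_lY^{(l)},\qquad Z_i^a=\sum_la_lZ_i^{(l)},\qquad\varrho(a)=\sum_la_l^q$$

Since $Y$ is Gaussian, $Y^a$ has the same law as $Y$. The cumulants of $Z_i^a$ agree with those of $\gamma$ below order $q$, so $EH_q(Z_i^a)$ equals its $q$th cumulant, which is $\kappa s_i\varrho(a)$. Thus $(\kappa\sigma_N)^{-1}\sum_{i\le N}s_iH_q(Z_i^a)$ has mean $\varrho(a)$ and variance $O(1/\sigma_N)$.

Now define

$$\Theta_N(w)=\frac1{\kappa\sigma_N}\sum_{i\le N}s_iH_q(\mathcal T_i(w))$$

By Eq. (6.2) and Hölder's inequality, $H_q(\mathcal T_i(Y^a))-H_q(Z_i^a)$ has $L^1$ norm $o(s_i)$ on $\bigcap_l\mathcal E^{(l)}$. Since $\sigma_N\to\infty$, it follows that $\Theta_N(Y^a)\to\varrho(a)$ in probability on that event. Consequently, for every $a$ on the circle and every $\eta>0$,

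$$\liminf_{N\to\infty}P\big(|\Theta_N(Y)-\varrho(a)|<\eta\big)\ge P(\mathcal E)^3 \tag{6.3}$$

The continuous function $\varrho$ equals $1$ at $(1,0,0)$ and is less than $1$ at $(\frac23,\frac23,-\frac13)$, so it takes infinitely many values on the circle. Choose any $M$ of them, and take $\eta$ so small that the events in Eq. (6.3) are disjoint. Then $MP(\mathcal E)^3\le1$. As $M$ is arbitrary, $P(\mathcal E)=0$. □

## 7. FURTHER EXAMPLES

**Example 2.** Let $\{z_k\}$ be i.i.d., centered and non-Gaussian, with all moments finite and nonsingular covariance. Define the iterated sums by $S^0_k=z_k$ and $S^j_k=\sum_{t\le k}S^{j-1}_t$. Take $A_k=\mathrm{Id}$, $b_k=z_k$ and $c_j=j$ in Eq. (1). Then $kh^1_{k+1}=S^1_k$, and

$$\binom kjh^j_{k+1}=\binom{k-1}jh^j_k+\binom{k-1}{j-1}h^{j-1}_k\qquad(j\ge2)$$

By induction, $\binom kmh^m_{k+1}=S^m_{k-m+1}$ for $k\ge m$.

Suppose $q\le2m$ and $r_k>0$ is nondecreasing. By Theorem 1, $S^m_k$ can be approximated a.s. within $O(r_k)$ by a Gaussian process if and only if

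$$\sum_kr_k^{-2(q-1)/(2m+1-q)}<\infty$$

When the series converges, the iterated sums of i.i.d. $N(0,\Sigma)$ vectors achieve the error $o(r_k)$. For the integrated simple random walk, $m=2$ and $q=4$. The error $k^{1/6}(\log k)^s$ is then attainable exactly when $s>\frac16$.

**Example 3.** Take $d=1$, $A_k=1$, $m=2$ and $c_2=1$, so that $h^2$ is the running average of the sample means. The following laws for $b_k$ are bounded, so their partial sums all have the optimal KMT error $O(\log k)$. Their best exponents in Eq. (2) nevertheless differ.

| Values of $b_k$ | Probabilities | $q$ | Best exponent |
|---|---|---|---|
| $-1,\ 2$ | $\frac23,\ \frac13$ | $3$ | $1$ |
| $-1,\ 1$ | $\frac12,\ \frac12$ | $4$ | $\frac43$ |
| $-\sqrt3,\ 0,\ \sqrt3$ | $\frac16,\ \frac23,\ \frac16$ | $6$ | $\frac32$ |
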